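# Asymptotically Optimal Approximation for Maximizing Monotone Set Functions of Bounded Elemental Curvature over a Matroid

Claude

*Autonomous unpublished manuscript*

**Abstract** A monotone set function has elemental curvature at most $\alpha$ if adding one element multiplies no marginal value by more than $\alpha$. For such functions, Wang, Moran, Wang and Pan proved that the greedy algorithm achieves the ratio $R_0=1-(1-1/[K])^K$ on a uniform matroid of rank $K$, where $[K]=1+\alpha+\dots+\alpha^{K-1}$. Their ratio for general matroids is much smaller. We show that, for every known $\alpha>0$ and every $K\ge2$, a randomized polynomial-time algorithm achieves $(1-O(\sqrt{\ln K/K}))R_0$ on every matroid of rank $K$. Conversely, for fixed $\alpha$ and $K$, no algorithm making $o(n^2)$ value queries on $n$ elements exceeds $R_0$ by a constant. We prove a corresponding pair of bounds for every polynomial query budget. In particular, if $\alpha=e^{\lambda/K}$ with $\lambda$ fixed and $K\to\infty$, the optimal polynomial-time ratio in the value oracle model tends to $1-\exp(-\lambda/(e^\lambda-1))$. We also fix both a curvature $\alpha>1$ and a submodularity ratio $\gamma\in(0,1)$, leaving the rank unrestricted. General matroids are then strictly harder than uniform ones, and the supremum over $\gamma$ of the quotient of the two optimal ratios is exactly $(\alpha-1)/\ln\alpha$. The main algorithmic tool is a deformation of the multilinear extension that can be rounded without loss.

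**Keywords** monotone set function · elemental curvature · matroid · approximation algorithm · query complexity

**Mathematics Subject Classification (2020)** 90C27 · 68W25 · 52B40

## 1 Introduction

### 1.1 Background

Let $X$ be a set of $n$ elements, let $f:2^X\to\mathbb R_+$ be non-decreasing with $f(\emptyset)=0$, and let $\mathcal M=(X,\mathcal I)$ be a matroid of rank $K$. We consider the problem

$$\max_{S\in\mathcal I}f(S),\tag{1}$$

where $f$ is given by a value oracle and $\mathcal M$ by an independence oracle.

For submodular $f$, the greedy algorithm achieves $1-1/e$ on uniform matroids (Nemhauser et al. 1978) and $1/2$ on general ones (Fisher et al. 1978). Nemhauser and Wolsey (1978) found the best ratio on uniform matroids for each polynomial query budget. Calinescu et al. (2011) reached the optimal $1-1/e$ on all matroids, using the multilinear extension and the pipage rounding of Ageev and Sviridenko (2004). For submodular functions of total curvature $c$, Conforti and Cornuéjols (1984) analyzed the greedy algorithm, and Sviridenko et al. (2017) showed that the optimal ratio is $1-c/e$.

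Wang et al. (2016) introduced the elemental curvature $\alpha$, which places submodular functions ($\alpha\le1$) and non-submodular functions ($\alpha>1$) on one scale. On uniform matroids they proved the greedy ratio $R_0$ above. On general matroids they proved $1/(1+\alpha)$ for $\alpha\le1$ and $1/(1+\alpha^K[K]/K)$ for $\alpha>1$. For fixed $\alpha>1$, the uniform and general bounds are of order $K\alpha^{-K}$ and $K\alpha^{-2K}$, and their rapid decay was pointed out by Smith and Thai (2017). This leaves two questions. Is the decay forced on every efficient algorithm? Are general matroids really harder than uniform ones?

Other work uses the submodularity ratio $\gamma$ of Das and Kempe (2011). On uniform matroids, their greedy ratio $1-e^{-\gamma}$ is optimal (Harshaw et al. 2019). On general matroids the greedy algorithm has no constant ratio when $\gamma<1$ (Feldman and Ward 2026; Zhang et al. 2026). Chen et al. (2018) obtained $(1+1/\gamma)^{-2}$, and Thiery and Ward (2022) obtained stronger bounds under a two-sided condition. Fu et al. (2026) used a Poisson exchange process to obtain

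$$1-\Big(\frac{\gamma}{2-\gamma}\Big)^{\gamma^2/(2(1-\gamma))},\tag{2}$$

and showed that their algorithm does not in general reach $1-e^{-\gamma}$. They also note the lack of a lossless rounding method for such functions. If marginal values never grow by a total factor above $1/\gamma$, then $1-e^{-\gamma}-\varepsilon$ is attainable on all matroids (Lu et al. 2022).

### 1.2 Main Contributions

For real $x$, write

$$[x]=\frac{\alpha^x-1}{\alpha-1},\qquad \kappa=\frac{\ln\alpha}{\alpha-1},$$

with $[x]=x$ and $\kappa=1$ when $\alpha=1$. For integers $0\le t\le K-2$, let

$$R_t=R_t(\alpha,K)=1-\Big(1-\frac{[t]}{[K]}\Big)\Big(1-\frac1{[K-t]}\Big)^{K-t}.$$

Our main result, Theorem 2, answers both questions. For fixed $t$ and any given $\alpha>0$, the ratio $(1-o(1))R_t$ is attainable on every matroid with $n^{t+1}\ln(2n)\,\mathrm{poly}(K)$ value queries. The $o(1)$ term tends to zero as $K\to\infty$, uniformly in $\alpha$. For fixed $\alpha$ and $K$, no algorithm with $o(n^{t+2})$ queries exceeds $R_t$ by a constant, even on uniform matroids. So the decay is unavoidable, and at large rank general matroids are no harder than uniform ones.

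For $\alpha=e^{\lambda/K}$, the limiting optimal ratio is

$$1-\exp\Big(-\frac{\lambda}{e^\lambda-1}\Big),\tag{3}$$

which passes through $1-1/e$ at $\lambda=0$. At $\lambda=1$ it is about $0.441$, where the general bound of Wang et al. gives $0.176$. At $\lambda=-1$ it is about $0.794$, where their bound gives $1/2$ and submodularity gives $0.632$.

The second question has a different answer when $\alpha>1$ and a submodularity ratio $\gamma\in(0,1)$ are both fixed while the rank grows. General matroids are then strictly harder, and the supremum over $\gamma$ of the factor lost is exactly $1/\kappa$ (Theorem 3 and Corollary 3).

Both results use one new tool. We evaluate the multilinear extension at the probabilities $[x_j]$ in place of $x_j$. The resulting function can be rounded over any matroid without loss and without queries to $f$. This gives the ratio $(1-\varepsilon)(1-e^{-\kappa\gamma})$ under the hypotheses of Theorem 1.

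The closest earlier algorithmic result is that of Fu et al. (2026), which is compared in Remark 1. Our algorithm adapts the continuous greedy method of Calinescu et al. (2011) and the swap rounding of Chekuri et al. (2010). The case $\alpha=1$ of $R_t$ on uniform matroids is due to Nemhauser and Wolsey (1978), and we follow their use of partial enumeration and of a hidden optimum. Hidden optima also underlie the lower bounds of Vondrák (2013) and Harshaw et al. (2019).

### 1.3 Preliminaries

**Notation.** All objective functions are non-decreasing and vanish at $\emptyset$. We write $S+j$ and $S-j$ for insertion and deletion, $f_j(S)=f(S+j)-f(S)$, and $z^+=\max\{z,0\}$. Loops of the matroid are deleted in advance. In the analysis of an algorithm, $O$ is an optimal base and $\mathrm{OPT}=f(O)$. Ratios of randomized algorithms refer to expected values, and operations on real numbers have unit cost. We use the identities

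$$\alpha^x=1+(\alpha-1)[x],\qquad [x+y]=[x]+\alpha^x[y],\qquad \tfrac{d}{dx}[x]=\kappa\alpha^x.$$

**Elemental curvature.** The function $f$ has elemental curvature at most $\alpha$ if $f_i(S+j)\le\alpha f_i(S)$ for all $S$ and all distinct $i,j\notin S$. Let $A=\{j_1,\dots,j_r\}$ be disjoint from $S$. Telescoping, and then averaging over the cyclic shifts of the order, gives (Wang et al. 2016, Lemma 1)

$$f(S\cup A)-f(S)\le\sum_{s=1}^r\alpha^{s-1}f_{j_s}(S),\tag{4}$$

$$f(S\cup A)-f(S)\le\frac{[r]}r\sum_{j\in A}f_j(S).\tag{5}$$

**Averaged curvature.** The function $f$ has averaged curvature at most $\alpha$ if it satisfies the weaker condition

$$f_i(S+j)+f_j(S+i)\le\alpha\big(f_i(S)+f_j(S)\big)$$

for all $S$ and all distinct $i,j\notin S$. Equivalently,

$$2\big(f_i(S+j)-f_i(S)\big)\le(\alpha-1)\big(f_i(S)+f_j(S)\big).\tag{6}$$

**Submodularity ratio.** The function $f$ has submodularity ratio at least $\gamma\in(0,1]$ if $\sum_{j\in A}f_j(S)\ge\gamma(f(S\cup A)-f(S))$ for all disjoint $S$ and $A$. The case $|A|=2$ says that the averaged curvature is at most $2/\gamma-1$.

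**Hidden optimum argument.** Fix a matroid. Let $f^O$ be a random function and $f^\circ$ a fixed one, with $\Pr(f^O(S)\ne f^\circ(S))\le q$ for every $S$. Then an algorithm making at most $Q$ queries to $f^O$ returns a set $S$ with $f^O(S)=f^\circ(S)$ with probability at least $1-(Q+1)q$. To see this, fix its random bits, run it on $f^\circ$, and take a union bound over its queries and its output.

## 2 The Bound $1-e^{-\kappa\gamma}$

For $x\in[0,1]^X$, let $R(x)$ contain each element $j$ independently with probability $[x_j]$. The *$\alpha$-extension* of $f$ is

$$G(x)=\mathbb E f(R(x)).$$

It satisfies $G(\mathbf 1_S)=f(S)$, and for $\alpha=1$ it is the multilinear extension.

**Lemma 1** *Let $f$ have averaged curvature at most $\alpha>0$, and let $i\ne j$. On a segment in $[0,1]^X$ with direction $e_i-e_j$, the quantity $D=[x_i]-[x_j]$ is strictly increasing, and $G$ is a convex function of $D$.*

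*Proof* The first claim holds because $[x]$ is strictly increasing. Put $p=[x_i]$, $q=[x_j]$ and $R'=R(x)\setminus\{i,j\}$. On the segment,

$$G=\mathbb Ef(R')+ap+bq+cpq,$$

where $a=\mathbb Ef_i(R')$, $b=\mathbb Ef_j(R')$ and $c=\mathbb E(f_i(R'+j)-f_i(R'))$ are constants. The quantity $p+q+(\alpha-1)pq=[x_i+x_j]$ is also constant. Eliminating $p+q$ gives

$$G=\text{const}+\frac{a-b}2\,D-\Big(\frac{(\alpha-1)(a+b)}2-c\Big)pq .$$

By (6), the expression in large parentheses is non-negative. It remains to show that $pq$ is concave in $D$. Let $s=x_i+x_j$. If $\alpha=1$, then $pq=(s^2-D^2)/4$. Otherwise $\alpha^{x_i}-\alpha^{x_j}=(\alpha-1)D$, so

$$(\alpha-1)^2pq=\alpha^s+1-(\alpha^{x_i}+\alpha^{x_j})=\alpha^s+1-\sqrt{(\alpha-1)^2D^2+4\alpha^s}.$$

Both expressions are concave in $D$. ∎

**Lemma 2** *Let $f$ have averaged curvature at most $\alpha>0$, and let $x$ be given as the average of the indicator vectors of $m$ bases. A random base $B$ with $\mathbb Ef(B)\ge G(x)$ can be found in time polynomial in $n$ and $m$, without evaluating $f$.*

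*Proof* Maintain $x$ as a convex combination of a list of bases. Let $B,B'$ be the first two, with weights $\beta,\beta'$. If $B=B'$, merge them. Otherwise the symmetric exchange property (Brualdi 1969) gives $i\in B\setminus B'$ and $j\in B'\setminus B$ such that $B-i+j$ and $B'-j+i$ are bases.

Replacing $B$ by $B-i+j$ moves $x$ by $-\beta(e_i-e_j)$. Replacing $B'$ by $B'-j+i$ moves it by $\beta'(e_i-e_j)$. Choose between these moves with the probabilities that preserve the expectation of $[x_i]-[x_j]$. By Lemma 1 and Jensen's inequality, the expectation of $G$ does not decrease. Each move lowers $|B\setminus B'|$ by one, so a single base remains after at most $mK$ moves. ∎

To describe the gradient of $G$, put $d_j(S)=f_j(S)$ for $j\notin S$ and $d_j(S)=\alpha f_j(S-j)$ for $j\in S$. We have $\alpha^{x_j}=1+(\alpha-1)\Pr(j\in R(x))$, and the event $j\in R(x)$ is independent of $R(x)-j$. Hence

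$$\partial_jG(x)=\kappa\alpha^{x_j}\,\mathbb Ef_j(R(x)-j)=\kappa\,\mathbb E\,d_j(R(x)).\tag{7}$$

**Lemma 3** *Let $f$ have elemental curvature at most $\alpha$, and let $\gamma=K/[K]$. For every $S\subseteq X$,*

$$\sum_{o\in O\setminus S}f_o(S)\ge\gamma(\mathrm{OPT}-f(S))\qquad\text{if }\alpha\ge1,\tag{8}$$

$$\sum_{o\in O}d_o(S)\ge\gamma(\mathrm{OPT}-f(S))\qquad\text{if }0<\alpha<1.\tag{9}$$

*Proof* Let $r=|O\setminus S|$ and $\Delta=f(S\cup O)-f(S)\ge\mathrm{OPT}-f(S)$. The case $r=0$ is trivial. Otherwise (5) gives $\sum_{o\in O\setminus S}f_o(S)\ge(r/[r])\Delta$. For $\alpha\ge1$ the mean $[r]/r$ is non-decreasing in $r$, which proves (8).

Let $\alpha<1$ and $o\in O\cap S$. For a set $U$ not containing $o$ and an element $j\notin U+o$,

$$f_o(U)-f_o(U+j)=f_j(U)-f_j(U+o)\ge(\alpha^{-1}-1)f_j(U+o).$$

Start from $U=S-o$, add the elements of $O\setminus S$ one at a time, and sum these inequalities. The left sides total at most $f_o(S-o)$, and the right sides total $(\alpha^{-1}-1)\Delta$. Thus $d_o(S)\ge(1-\alpha)\Delta$, and

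$$\sum_{o\in O}d_o(S)\ge\Big(\frac r{[r]}+(K-r)(1-\alpha)\Big)\Delta=\Big(K(1-\alpha)+\frac r{\alpha^{-1}+\dots+\alpha^{-r}}\Big)\Delta .$$

The coefficient of $\Delta$ is non-increasing in $r$ and equals $K/[K]$ at $r=K$. ∎

**Lemma 4** *Let $\tau>0$ and $h=\min\{f,\tau\}$. If $f(S)<\tau$ and $A\cap S=\emptyset$, then*

$$\sum_{j\in A}h_j(S)\ge\min\Big\{\tau-f(S),\ \sum_{j\in A}f_j(S)\Big\}.\tag{10}$$

*Moreover, $h$ inherits from $f$ any lower bound on the submodularity ratio and any upper bound $\alpha\ge1$ on the averaged curvature.*

*Proof* If $f(S)<\tau$, then every gain of $h$ over $S$ is the minimum of $\tau-f(S)$ and the corresponding gain of $f$. If $f(S)\ge\tau$, every such gain is zero. This gives (10) and the claim on the ratio.

Now consider (6) for $h$. If $f(S+i)\ge\tau$ or $f(S+j)\ge\tau$, its left side is at most zero. Otherwise truncation can only lower the value at $S+i+j$, and leaves the other three values unchanged. ∎

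**Theorem 1** *Suppose that one of the following holds:*

*(a) $\alpha\ge1$, and $f$ has averaged curvature at most $\alpha$ and submodularity ratio at least $\gamma$;*

*(b) $\alpha>0$, $f$ has elemental curvature at most $\alpha$, and $\gamma=K/[K]$.*

*Given $\alpha$ and $\varepsilon\in(0,1)$, a randomized algorithm achieves the ratio $(1-\varepsilon)(1-e^{-\kappa\gamma})$ on every matroid of rank $K$. It makes $n\ln(2n)\,\mathrm{poly}(K,1/\varepsilon,|\ln\alpha|)$ value queries, and its running time is polynomial in $n$, $1/\varepsilon$ and $|\ln\alpha|$.*

*Proof* If $\alpha\ge1$, then (8) holds in both cases. If $\alpha<1$, then (9) holds. Let $\mu=\max_jf(\{j\})$. Taking $S=\emptyset$ gives $\gamma\,\mathrm{OPT}\le K\mu$, so we may assume $\mu>0$. Put $\tau=K\mu/\varepsilon$.

*Truncation.* The ratio may be exponentially small, so we first bound the range of the values to be sampled. If $\alpha<1$, let $h=f$ and $V=\mathrm{OPT}$. If $\alpha\ge1$, let $h=\min\{f,\tau\}$ and $V=\min\{\mathrm{OPT},\tau\}$. Put $\gamma'=\gamma\,\mathrm{OPT}/V$. In both cases $h$ has averaged curvature at most $\alpha$ and marginal values in $[0,\tau]$.

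Let $G$ be the $\alpha$-extension of $h$. We claim that

$$\sum_{o\in O}\partial_oG(x)\ge\kappa\gamma'(V-G(x)).\tag{11}$$

For $\alpha<1$ this follows from (7) and (9). For $\alpha\ge1$ it suffices, by (7), to show that $\sum_{o\in O\setminus S}h_o(S)\ge\gamma'(V-h(S))$ for all $S$. This is trivial if $f(S)\ge V$, so suppose $f(S)<V$. We have $\gamma\le\gamma'\le1$, since either $\gamma'=\gamma\le1$, or $V=\tau$ and $\gamma'\le\varepsilon$. Therefore both $\tau-f(S)$ and $\gamma(\mathrm{OPT}-f(S))=\gamma'V-\gamma f(S)$ are at least $\gamma'(V-f(S))$. Now (8) and (10) give the claim.

*The algorithm.* Let

$$\omega=1+|\ln\alpha|,\qquad m=\lceil2K^3\omega^2/\varepsilon^2\rceil,\qquad N=\lceil32K^4\omega^2\ln(2n)/\varepsilon^4\rceil.$$

Start at $x=0$ and repeat the following $m$ times.

1. Estimate each $\partial_jG(x)$ by the mean of $N$ independent samples of $\kappa\alpha^{x_j}h_j(R(x)-j)$.
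2. Find a base $B$ of maximum estimated weight, and add $\mathbf 1_B/m$ to $x$.

Round the final point by Lemma 2. Return the better of the resulting base and the best singleton. The stated query and time bounds follow.

*Analysis.* On $[0,1]$ we have $\kappa\alpha^{x}\le\omega$. Thus all samples lie in $[0,\omega\tau]$, and all second partial derivatives of $G$ have absolute value at most $\omega^2\tau$. By Hoeffding's lemma, the largest absolute error among the $n$ estimates has expectation at most $\omega\tau\sqrt{\ln(2n)/(2N)}\le\varepsilon\mu/(8K)$. In expectation, the true weight of $B$ is therefore at least that of $O$ minus $\varepsilon\mu/4$. The second-order Taylor error in one step is at most $K^2\omega^2\tau/(2m^2)\le\varepsilon\mu/(4m)$.

Let $G_s$ be the expectation of $G(x)$ after $s$ steps. By (11),

$$V-G_{s+1}\le\Big(1-\frac{\kappa\gamma'}m\Big)(V-G_s)+\frac{\varepsilon\mu}{2m}.$$

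Since $\kappa\gamma'\le\omega K\le m$, induction gives $G_m\ge V(1-e^{-\kappa\gamma'})-\varepsilon\mu/2$. Furthermore,

$$V(1-e^{-\kappa\gamma'})\ge(1-\varepsilon/2)(1-e^{-\kappa\gamma})\,\mathrm{OPT}.$$

This is clear if $V=\mathrm{OPT}$. Otherwise $\kappa\gamma'\le\varepsilon$, and the left side is at least $(1-\varepsilon/2)\kappa\gamma'V=(1-\varepsilon/2)\kappa\gamma\,\mathrm{OPT}$.

The expected output value $W$ is at least $\mu$. It is also at least $G_m$, by Lemma 2 and $f\ge h$. Hence $(1+\varepsilon/2)W\ge(1-\varepsilon/2)(1-e^{-\kappa\gamma})\mathrm{OPT}$, which proves the theorem. ∎

**Corollary 1** *Let $f$ have elemental curvature at most a given $\alpha>0$, and put $\lambda=K\ln\alpha$. On every matroid of rank $K$, the ratio (3) is attainable up to a factor $1-\varepsilon$, in time polynomial in $n$, $1/\varepsilon$ and $|\ln\alpha|$.*

*Proof* In case (b), $\kappa\gamma=K\ln\alpha/(\alpha^K-1)=\lambda/(e^\lambda-1)$. ∎

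*Remark 1* With $\alpha=2/\gamma-1$, case (a) gives the ratio (2) of Fu et al. (2026). Their ratio for the two-sided class also has the form $1-e^{-\kappa\gamma}$, and their analysis also rests on an inequality for pairs of elements. The form of the ratio in case (a) should therefore be credited to them. What this section adds is the lossless rounding, case (b), and an error that is relative to the ratio even when the ratio is exponentially small.

## 3 The Bound $R_t$

When $\alpha>1$ is bounded away from $1$, Theorem 1 loses a factor of about $\kappa$ against $R_0$. A simpler algorithm recovers this factor.

Let $\emptyset=S_0\subset S_1\subset\dots\subset S_K$ be the independent sets built by the greedy algorithm. Let $W$ be the largest value of an independent set of the form $S_i$, $S_i+j$ or $S_i-a+j$. Such a set can be found with $O(nK^2)$ queries.

**Lemma 5** *Let $f$ have elemental curvature at most $\alpha\ge1$. For every $s\in\{1,\dots,K\}$,*

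$$W\ge\frac{s}{[K]\,(1+K\alpha^{s-K})}\,\mathrm{OPT}.$$

*Proof* First, $f_j(S_i)\le\alpha W$ for all $j\notin S_i$. This is clear if $S_i+j$ is independent. Otherwise, since $j$ is not a loop, $S_i-a+j$ is independent for some $a\in S_i$, and $f_j(S_i)\le\alpha f_j(S_i-a)\le\alpha W$.

Fix $i<K$ and extend $S_i$ to a base by a set $A\subseteq O$ of size $K-i$. Each element of $A$ has marginal value at most $f(S_{i+1})-f(S_i)$ at $S_i$. The set $O\setminus S_i$ has at most $i$ further elements. List these first and apply (4):

$$\begin{aligned}\mathrm{OPT}&\le f(S_i)+[i]\,\alpha W+\alpha^i[K-i]\big(f(S_{i+1})-f(S_i)\big)\\&\le[i+1]\,W+[K]\big(f(S_{i+1})-f(S_i)\big).\end{aligned}$$

Summing over $i<s$ gives $s\,\mathrm{OPT}\le(s[s]+[K])W$. Finally, $[s]\le\alpha^{s-K}[K]$. ∎

**Lemma 6** *Let $f$ have elemental curvature at most a given $\alpha>0$, and let $K\ge2$. On every matroid of rank $K$, a randomized polynomial-time algorithm with $n\ln(2n)\,\mathrm{poly}(K)$ value queries achieves $(1-O(\sqrt{\ln K/K}))R_0(\alpha,K)$. The implied constants do not depend on $\alpha$.*

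*Proof* Put $\theta=\sqrt{\ln K/K}$. We may assume that $K$ exceeds an absolute constant.

If $\alpha>e^\theta$, use Lemma 5 with $s=K-\lceil2\theta K\rceil$. Then $K\alpha^{s-K}\le1/K$, so the ratio is at least $(1-O(\theta))K/[K]$. By Bernoulli's inequality, $K/[K]\ge R_0$.

If $\alpha<1/2$, apply Corollary 1 with the curvature bound $1/2$ and $\varepsilon=1/K$. The ratio is at least $(1-1/K)(1-2^{-K})$.

If $1/2\le\alpha\le e^\theta$, apply Theorem 1(b) with $\varepsilon=1/K$. Here $\kappa\ge\theta/(e^\theta-1)\ge1-\theta$. By concavity of $1-e^{-z}$, the ratio is at least $(1-O(\theta))(1-e^{-\gamma})$, where $\gamma=K/[K]$. If $[K]\le\sqrt K$, this is $1-O(\theta)$. Otherwise we use

$$R_0\le1-e^{-K/([K]-1)}\le\frac{[K]}{[K]-1}(1-e^{-\gamma})\le(1+O(\theta))(1-e^{-\gamma}).\qquad∎$$

The next lemma provides the hard instances.

**Lemma 7** *Fix $\alpha>0$, $0\le t\le K-2$ and $\eta>0$. There are an integer $L$ and a function $\phi$, with $\phi(s)\le R_t+\eta$ for $s\le K$, such that the following holds. For every ground set $X$ and every $K$-element set $O\subseteq X$, some function $f^O$ of elemental curvature at most $\alpha$ satisfies*

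1. *$f^O(O)\ge1$ and $f^O\le1+\eta$;*
2. *$f^O(S)=\phi(|S|)$ whenever $|S\cap O|\le t+1$ or $|S|>L$.*

*Proof* Let $k=K-t$ and $r=1-1/[k]=\alpha[k-1]/[k]$, so that $0<r<\min\{1,\alpha\}$. For $|S|\ge t$, put $a=(|S\cap O|-t)^+$ and $b=|S|-t-a$. Define

$$u(S)=\begin{cases}1-[\,|S|\,]/[K],&|S|\le t,\\[2pt] \alpha^t\,r^b\,([k]-[a])/[K],&|S|\ge t.\end{cases}$$

The two formulas agree when $|S|=t$. We have $u\ge0$, $u(\emptyset)=1$ and $u(O)=0$. For $i\notin S$,

$$[K]\big(u(S)-u(S+i)\big)=\begin{cases}\alpha^{|S|},&|S|\le t,\\ \alpha^tr^b\alpha^a,&|S|\ge t,\ i\in O,\\ \alpha^tr^b\alpha^a[k-a]/[k],&|S|\ge t,\ i\notin O.\end{cases}\tag{12}$$

The second line includes the case $|S\cap O|<t$. In that case $a=0$, adding $i$ raises $b$, and $(1-r)[k]=1$.

Adding an element to $S$ multiplies (12) by at most $\alpha$. This is immediate if $|S|<t$. If $|S|\ge t$, the new element raises either $b$ or $a$ by one. Raising $b$ gives the factor $r<\alpha$, and raising $a$ gives a factor of at most $\alpha$.

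If $|S|\ge t$ and $|S\cap O|\le t+1$, then $a\le1$. Since $[k]-1=r[k]$, in this case

$$u(S)=(1-[t]/[K])\,r^{|S|-t}.\tag{13}$$

This depends only on $|S|$, and equals $1-R_t$ when $|S|=K$.

It remains to hide $O$ from large sets. Choose $\nu$ with $r<\nu<\min\{1,\alpha\}$, and then $L\ge K$ so large that

$$r^{L-K}\le\eta(1-\nu)(\alpha-\nu)\nu^{L-1}.\tag{14}$$

Let $\bar u(S)=u(S)$ for $|S|\le L$ and $\bar u(S)=0$ otherwise. Put

$$f^O(S)=1-\bar u(S)+\eta(1-\nu^{|S|}).$$

Then $f^O_i(S)$ is the sum of the non-negative terms $\bar u(S)-\bar u(S+i)$ and $\eta(1-\nu)\nu^{|S|}$. If $|S|\ne L-1$, adding $j$ to $S$ multiplies each term by at most $\alpha$. If $|S|=L-1$, the first term becomes $u(S+j)\le r^{L-K}$. By (14), this is covered by the slack in the curvature inequality for the second term. So $f^O$ has elemental curvature at most $\alpha$. The remaining claims follow from the definition of $f^O$ and from (13). ∎

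**Theorem 2** *Let $\alpha>0$, $t\ge0$ and $k=K-t\ge2$. Consider Problem (1) for matroids of rank $K$ and functions of elemental curvature at most $\alpha$.*

*(a) Given $\alpha$, a randomized algorithm achieves $(1-O(\sqrt{\ln k/k}))R_t$ on every matroid, with an absolute implied constant. It makes $n^{t+1}\ln(2n)\,\mathrm{poly}(K)$ value queries and runs in polynomial time for fixed $t$.*

*(b) On uniform matroids, a deterministic algorithm achieves $R_t$ with $O(Kn^{t+1})$ value queries.*

*(c) For fixed $\alpha,K,t$ and $n\to\infty$, no randomized algorithm making $o(n^{t+2})$ value queries achieves a constant ratio larger than $R_t$, even on uniform matroids.*

*Proof* Order an optimal base greedily, and let $m_1,\dots,m_K$ be the successive gains. The greedy choice and the curvature bound give $m_{s+1}\le\alpha m_s$. So $m_s/\alpha^{s-1}$ is non-increasing, and the set $T^*$ of the first $t$ elements satisfies $f(T^*)\ge([t]/[K])\mathrm{OPT}$.

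For every independent set $T$ of size $t$, maximize $S\mapsto f(T\cup S)-f(T)$ over the contraction $\mathcal M/T$, and return the best set $T\cup S$ found. Each subproblem has rank $k$ and elemental curvature at most $\alpha$. Suppose it is solved with ratio $\beta R_0(\alpha,k)$, where $0\le\beta\le1$. Then the choice $T=T^*$ gives an expected value of at least

$$\beta\Big(f(T^*)+R_0(\alpha,k)\big(\mathrm{OPT}-f(T^*)\big)\Big)\ge\beta R_t\,\mathrm{OPT}.$$

Lemma 6 now gives (a). On uniform matroids the greedy algorithm has $\beta=1$ (Wang et al. 2016, Theorem 2), which gives (b).

For (c), use Lemma 7 with $O$ uniformly random. A fixed set of size at most $L$ contains $t+2$ or more elements of $O$ with probability at most $\binom L{t+2}(K/n)^{t+2}$. Apply the hidden optimum argument with $f^\circ(S)=\phi(|S|)$. The expected output value is at most $R_t+\eta+o(1)$, while the optimum is at least $1$. Since $\eta>0$ is arbitrary, (c) follows. ∎

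**Corollary 2** *Fix $\lambda\in\mathbb R$, and let $\alpha=e^{\lambda/K}$ with $K\to\infty$. The ratio (3) is attainable in the limit in polynomial time. No algorithm making polynomially many value queries has a larger limiting ratio.*

*Proof* Attainability follows from Corollary 1 with $\varepsilon=1/K$. For each fixed $t$ we have $[t]/[K]\to0$ and $(K-t)/[K-t]\to\lambda/(e^\lambda-1)$. Hence $R_t$ tends to (3), and Theorem 2(c) applies. ∎

*Remark 2*

1. For fixed $\alpha>1$ and fixed $t$, we have $R_t\sim K(\alpha-1)\alpha^{t-K}$. Each further factor $n$ in the query budget thus improves the optimal ratio by a factor $\alpha$. Already $t=0$ improves the general bound of Wang et al. by a factor $(1-o(1))\alpha^K$.

2. The error term in Theorem 2(a) cannot be dropped. Take $\alpha=1$, $K=2$ and $t=0$, so that $R_0=3/4$. Let $u(a,b)$ be symmetric and zero for $a+b\ge4$, with
$$u(0,0)=1,\quad u(1,0)=0.5,\quad u(1,1)=0.3,\quad u(2,0)=0.2,\quad u(2,1)=u(3,0)=0.1.$$
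Then $u$ is convex in each variable and $u(a+1,b)+u(a,b+1)\le u(a,b)$. Take two equal blocks $P_1,P_2$ of capacity one and a random base $O$. Put $f^O(S)=1$ if $O\subseteq S$, and $f^O(S)=1-u(|S\cap P_1|,|S\cap P_2|)$ otherwise. The two properties of $u$ give the submodular inequality for pairs in the same block and in different blocks, respectively. Only sets of size at most three that contain $O$ can reveal it. So $o(n^2)$ queries cannot achieve a constant ratio above $0.7$.

## 4 The Bound $(\alpha-1)/\ln\alpha$

We now show that the factor $\kappa$ in Theorem 1(a) cannot be replaced by a larger function of $\alpha$. The hard instances are partition matroids in which a second element from a block adds more value than the first. Most of the available marginal value can then lie in blocks that are already occupied.

Fix $\alpha>1$ and an integer $\ell\ge0$. Put

$$c=\frac\alpha{\alpha+\ell(\alpha-1)}\in(0,1],\qquad v=c+\frac{\ln\big(1+(\alpha-1)(1-c)\big)}{\alpha-1}.$$

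For integers $k\ge0$, let

$$\varphi_k=c(\alpha-1)\alpha^{k-1}(\ell-k)^+,\qquad\chi_k=c\,\alpha^{\min\{k,\ell\}},\qquad\Phi_k=\varphi_k+\chi_k.$$

Direct substitution gives

$$\Phi_0=1,\qquad\Phi_{k+1}-\Phi_k=(\alpha-1)\varphi_k,\qquad\varphi_{k+1}\le\alpha\varphi_k,\qquad\chi_{k+1}\le\alpha\chi_k.\tag{15}$$

In particular, $1\le\Phi_k\le\Phi_\ell=c\alpha^\ell$.

Partition $X$ into blocks $P_1,\dots,P_K$, and call a set independent if it meets each block at most once. Fix a slack parameter $\vartheta>1$, and put $\Gamma=\vartheta\alpha^\ell$ and $C=c\Gamma$. With $n_i=|S\cap P_i|$, define

$$Z(S)=\frac1K\sum_{i=1}^K\Phi_{n_i},\qquad h(S)=\frac{\vartheta\ln Z(S)}{\alpha-1}+\frac1K\sum_{i=1}^K\sum_{k=0}^{n_i-1}\chi_k.$$

By (15), a new element of $P_i$ raises $h(S)$ by $m_i(S)/K$, where

$$m_i(S)=\frac{\vartheta K}{\alpha-1}\ln\Big(1+\frac{(\alpha-1)\varphi_{n_i}}{KZ(S)}\Big)+\chi_{n_i}.\tag{16}$$

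We define $m_i(S)$ by (16) even when $P_i\subseteq S$.

**Lemma 8** *For all sufficiently large $K$, the following hold.*

1. *$c\le m_i(S)\le C$ and $\sum_im_i(S)\ge K$ for every $S$.*
2. *$m_i(S+j)\le\alpha m_i(S)$ for every $j$, and $m_i(S+j)\le m_i(S)$ if $j\notin P_i$.*
3. *$h(S)\le\vartheta v$ for every independent $S$.*

*Proof* We have $z\le\vartheta\ln(1+z)\le\vartheta z$ for small $z\ge0$. Since $Z\ge1$, for large $K$ this gives

$$\frac{\Phi_{n_i}}{Z(S)}\le\frac{\varphi_{n_i}}{Z(S)}+\chi_{n_i}\le m_i(S)\le\vartheta\Phi_{n_i}\le C.$$

The leftmost terms sum to $K$, and $m_i(S)\ge\chi_{n_i}\ge c$. This proves part 1.

Part 2 follows from (15) and (16), because $Z$ is non-decreasing and $\ln(1+\alpha z)\le\alpha\ln(1+z)$.

On a base, $Z=\Phi_1=1+(\alpha-1)(1-c)$ and the second term of $h$ equals $c$. Part 3 follows by monotonicity. ∎

We next plant a good base. Let $0<\delta<1/3$ and $L=\ln(1/(3\delta))$. Define $b:[0,1]\to\mathbb R_+$ to be $0$ on $[0,\delta]$, equal to $\frac1{1+2\delta-x}-c$ on $[2\delta,1]$, and linear in between. This function is non-decreasing and Lipschitz. Since $b\le1-c$ on $[0,2\delta]$, it satisfies

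$$b(x)\le\frac1{1+2\delta-x}-c+2\delta\qquad(0\le x\le1).\tag{17}$$

For a base $O$, put

$$g(S)=h(S)+\frac1K\sum_{s=0}^{|S\cap O|-1}b(s/K),\qquad\psi(z)=1-e^{-\vartheta\gamma\min\{z,L\}},\qquad f^O=\psi\circ g.$$

**Lemma 9** *Let $\gamma\in(0,1)$, and suppose that*

$$\vartheta\gamma\,(2\Gamma-1+2\delta/c)\le1.\tag{18}$$

*For all sufficiently large $K$, the function $f^O$ has elemental curvature at most $\alpha$ and submodularity ratio at least $\gamma$, and $f^O(O)\ge1-(3\delta)^\gamma$.*

*Proof* Write $x=|S\cap O|/K$. For $a\in P_i\setminus S$, the quantity $Kg_a(S)$ equals $m_i(S)+b(x)$ if $a\in O$, and $m_i(S)$ otherwise.

*Curvature.* Adding $j$ to $S$ changes the $b$-term of $Kg_a(S)$ only if both $a$ and $j$ belong to $O$. They then lie in different blocks, so $m_i$ does not increase. The $b$-term increases by $O(1/K)$, which is at most $(\alpha-1)c$ for large $K$. Together with Lemma 8, this shows that $g$ has elemental curvature at most $\alpha$. The function $\psi$ is concave and non-decreasing, so

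$$\psi(z'+\alpha d)-\psi(z')\le\alpha\big(\psi(z+d)-\psi(z)\big)\qquad(z'\ge z,\ d\ge0).$$

Hence $f^O$ also has elemental curvature at most $\alpha$.

*Value of $O$.* As $K\to\infty$,

$$g(O)\ge c+\int_0^1b(w)\,dw-o(1)\ge\ln\frac1{2\delta}-o(1).$$

So $g(O)\ge L$ for large $K$, and $f^O(O)=1-(3\delta)^{\vartheta\gamma}\ge1-(3\delta)^\gamma$.

*Submodularity ratio.* By Lemma 4 it suffices to treat the untruncated function $1-e^{-\vartheta\gamma g}$. For disjoint $S$ and $A$, let

$$\sigma=\sum_{a\in A}g_a(S),\qquad\Delta=g(S\cup A)-g(S).$$

All marginal values of $g$ are $O(1/K)$, so $1-e^{-\vartheta\gamma g_a(S)}\ge\gamma g_a(S)$ for large $K$. After cancelling the common factor $\gamma e^{-\vartheta\gamma g(S)}$, it is enough to prove

$$1-e^{-\vartheta\gamma\Delta}\le\sigma.\tag{19}$$

We may assume $\sigma<1$. Put

$$y=\frac{|A\setminus O|}K,\qquad z=\frac{|A\cap O|}K,\qquad\xi=\frac z{1+2\delta-x}<1,\qquad\sigma_O=\sum_{a\in A\cap O}g_a(S).$$

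Then $\sigma\ge\sigma_O+cy$ and $\sigma_O\ge cz$. Write $H(w)=-\ln(1-w)$. We claim that

$$H(\xi)\le\Gamma H(\sigma_O).\tag{20}$$

If $x\ge2\delta$, then $\sigma_O\ge z(c+b(x))=\xi$, and (20) follows.

If $x<2\delta$, then $\xi\le z$. The set $A\cap O$ meets all but $(1-z)K$ blocks, so part 1 of Lemma 8 gives $1-\sigma_O\le C(1-z)$. In particular $z<1$. By Bernoulli's inequality,

$$\frac1{1-\sigma_O}=1+\frac{\sigma_O}{1-\sigma_O}\ge1+\frac z{\Gamma(1-z)}\ge\Big(\frac1{1-z}\Big)^{1/\Gamma}.$$

This proves (20) in the second case as well.

Since $b$ is non-decreasing, (17) gives

$$\Delta\le C(y+z)+\int_x^{x+z}b(w)\,dw\le\Gamma cy+(\Gamma-1+2\delta/c)\,cz+H(\xi).$$

As $H'\ge1$, we have $cy+H(\sigma_O)\le H(\sigma)$ and $cz\le H(\sigma)$. By (20) and (18),

$$\Delta\le(2\Gamma-1+2\delta/c)H(\sigma)\le\frac{H(\sigma)}{\vartheta\gamma}.$$

This is (19). ∎

Consider the functions with elemental curvature at most $\alpha$ and submodularity ratio at least $\gamma$. Let $\rho_U(\alpha,\gamma)$ be the supremum of the ratios achievable for this class with polynomially many value queries on uniform matroids of all ranks. Define $\rho_M(\alpha,\gamma)$ in the same way for all matroids.

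**Theorem 3** *Let $\alpha>1$, $\gamma\in(0,1)$ and $\Lambda=\ln\frac{1+\gamma}{2\gamma}$. Then*

$$\rho_M(\alpha,\gamma)<\rho_U(\alpha,\gamma)=1-e^{-\gamma},$$

*and*

$$1-e^{-\kappa\gamma}\le\rho_M(\alpha,\gamma)\le1-\exp\Big(-\kappa\gamma\Big(1+\frac{\alpha-1}\Lambda\Big)\Big).\tag{21}$$

*The upper bounds on $\rho_M$ hold even for partition matroids and for algorithms making $e^{o(n)}$ value queries.*

*Proof* The bound $\rho_U\ge1-e^{-\gamma}$ is the greedy guarantee of Das and Kempe (2011). The lower bound in (21) follows from Theorem 1(a).

Let $\ell$ satisfy $\alpha^\ell<e^\Lambda$, that is, $\gamma(2\alpha^\ell-1)<1$. Then (18) holds whenever $\vartheta-1$ and $\delta$ are small enough. Give each block $N=\lceil e^2L/(c\delta)\rceil$ elements, so that $n=NK$, and choose the base $O$ uniformly at random.

Let $f^\circ=\psi\circ h$. We have $f^O(S)=f^\circ(S)$ if $|S\cap O|\le\delta K$, since then $g(S)=h(S)$. The same holds if $|S|\ge LK/c$, since then $g(S)\ge h(S)\ge L$. For $|S|<LK/c$ and $s=\lceil\delta K\rceil$,

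$$\Pr(|S\cap O|\ge s)\le\binom{|S|}sN^{-s}\le\Big(\frac{eL}{c\delta N}\Big)^s\le e^{-\delta K}.$$

By the hidden optimum argument and part 3 of Lemma 8, an algorithm with $e^{o(n)}$ queries has expected value at most $1-e^{-\vartheta^2\gamma v}+o(1)$ as $K\to\infty$. By Lemma 9, $f^O$ belongs to the class and its optimum is at least $1-(3\delta)^\gamma$. Letting $\vartheta\to1$ and $\delta\to0$ gives

$$\rho_M(\alpha,\gamma)\le1-e^{-\gamma v}.\tag{22}$$

We apply this construction in three ways.

First take $\ell=0$. Then $h(S)=|S|/K$ and $v=1$, so the same argument applies to the uniform matroid of rank $K$. Thus $\rho_U\le1-e^{-\gamma}$.

Next replace $\alpha$ by any $\alpha'$ with $1<\alpha'<\min\{\alpha,e^\Lambda\}$, and take $\ell=1$. The resulting functions still have elemental curvature at most $\alpha$. Now $c<1$, so $v<c+(1-c)=1$, and (22) gives $\rho_M<1-e^{-\gamma}$.

Finally, keep $\alpha$ and take the largest admissible $\ell$, so that $\ell+1\ge\Lambda/\ln\alpha$. Then

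$$v=\kappa+c+\frac{\ln\big(1-c(\alpha-1)/\alpha\big)}{\alpha-1}\le\kappa+\frac{\alpha-1}{\alpha+\ell(\alpha-1)}\le\kappa+\frac1{\ell+1}\le\kappa\Big(1+\frac{\alpha-1}\Lambda\Big).$$

With (22), this proves (21). ∎

**Corollary 3** *For every $\alpha>1$,*

$$\sup_{0<\gamma<1}\frac{\rho_U(\alpha,\gamma)}{\rho_M(\alpha,\gamma)}=\lim_{\gamma\to0}\frac{\rho_U(\alpha,\gamma)}{\rho_M(\alpha,\gamma)}=\frac{\alpha-1}{\ln\alpha}.$$

*Proof* By concavity, $1-e^{-\kappa\gamma}\ge\kappa(1-e^{-\gamma})$, so the quotient never exceeds $1/\kappa$. As $\gamma\to0$ we have $\Lambda\to\infty$. Hence (21) gives $\rho_M\sim\kappa\gamma$, while $\rho_U\sim\gamma$. ∎

*Remark 3* The two sides of (21) differ by a factor of at most $1+(\alpha-1)/\Lambda$. They agree asymptotically as $\gamma\to0$ with $\alpha$ fixed, and as $\alpha\to1$ with $\gamma$ fixed. The separation does not conflict with Theorem 2. There, for fixed $\alpha>1$, the submodularity ratio may decay exponentially with the rank. Here it stays fixed.

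## 5 Application examples

We return to the two examples of Wang et al. (2016). The ratios below hold up to the factor $1-\varepsilon$. Our lower bounds concern whole curvature classes, so the special structure of these examples may allow more.

**Example 1** ($\alpha<1$). Consider the coverage objective $f(S)=\sum_i\big(1-\prod_{j\in S}(1-p_{ij})\big)$, in which every probability $p_{ij}$ is at least $p\in(0,1)$. Its elemental curvature is at most $\alpha=1-p$. Corollary 1 gives the ratio $1-\alpha^{K/(1-\alpha^K)}$ on every matroid. For $p=0.1$ and $K=10$ this is about $0.80$, compared with $1/(1+\alpha)\approx0.53$ and $1-1/e\approx0.63$.

**Example 2** ($\alpha>1$). In asset-based weapon-target assignment, each of $K$ weapons is assigned to at most one target. This is a partition matroid on weapon-target pairs. Asset $k$ has value $w_k$ and is attacked by a set $H_k$ of targets, the sets $H_k$ being disjoint. Target $i$, if not intercepted, destroys its asset with probability $\pi_i\le\pi<1$. Weapon $m$ intercepts target $i$ with probability $p_{im}$. Up to an additive constant, the objective is

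$$\sum_kw_k\prod_{i\in H_k}\Big(1-\pi_i\prod_{m:(m,i)\in S}(1-p_{im})\Big).$$

Each marginal value is a product. Adding one pair changes at most one of its factors, and multiplies that factor by at most $1/(1-\pi)$. So we may take $\alpha=1/(1-\pi)$, whatever the number of targets. For $\pi=0.05$ and $K=20$, Corollary 1 gives about $0.44$, compared with $0.17$ from the bound of Wang et al.

## 6 Conclusions

In the value oracle model, the ratio $R_t$ describes what each polynomial query budget can achieve for functions of elemental curvature at most $\alpha$. It is exact on uniform matroids. On general matroids it is exact up to a factor that tends to one with the rank, uniformly in $\alpha$. When $\alpha>1$ and a submodularity ratio $\gamma<1$ are both fixed, general matroids are strictly harder, and the supremum over $\gamma$ of the factor lost is $(\alpha-1)/\ln\alpha$.

Two quantities are not determined here: the exact ratio on general matroids of a fixed finite rank, and the exact value of $\rho_M(\alpha,\gamma)$ within the bounds (21).
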